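# The Pandora's Box Problem with One Ambiguous Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weitzman's index rule extends to boxes that can be inspected in several ways, provided that the best way to inspect each box does not depend on the outside option (Whittle 1980). We prove that this sufficient condition is the exact boundary of tractability. Fix any box that violates it, however slightly. We show that (1) a single copy of this box among ordinary one-stage boxes makes optimal search NP-complete, with membership in NP following from a new structure theorem; (2) a single copy among boxes with two mandatory stages makes it PSPACE-complete; and (3) in the latter case, under standard assumptions, there is neither a fully polynomial approximation scheme nor a compact description of optimal policies. In particular, the sequential inspection model of Aouad, Ji, and Shaposhnik (2025) passes from an index policy to PSPACE-completeness as soon as one box has its thresholds in a certain order.

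**Keywords:** Pandora's box problem, bandit superprocesses, index policies, computational complexity

## 1. Introduction

In the search model of Weitzman (1979), Pandora pays to open boxes with independent random prizes and keeps the best prize she finds. The solution is an index rule: each box receives a threshold, and she opens boxes in threshold order. The rule survives when each box must pass through several stages of inspection.

Aouad, Ji, and Shaposhnik (2025) introduced *Pandora's Box with Sequential Inspection* (PSI), in which a box may be fully opened at once or screened first. Their model adds two features to Weitzman's: inspection takes stages, and there is a choice of how to inspect. They prove that PSI is NP-hard, identify optimal actions in many states by comparing thresholds, and ask whether thresholds can describe an optimal policy. Behind this lies a broader question. Many small changes to Weitzman's model are known to break the index rule, and each has been studied separately. Which inspection procedures leave the search problem tractable?

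Hiring shows where the difficulty comes from. Suppose every candidate but one follows a fixed procedure, a remote interview and then a visit. For the remaining candidate, who is by far the strongest, the firm may skip the remote interview. Whether it should depends on how good the rest of the pool is. The firm may therefore interview weak candidates first, only to learn how to treat the strong one. We show that this effect alone can encode any polynomial-space computation, and that it arises for *every* procedure outside Whittle's condition.

### 1.1 Results and contributions

We model a box as an arbitrary finite decision tree. We call it *ambiguous* if no single way of inspecting it is optimal against all outside options.

*Classification.* Fix a box $B$, and let the other boxes, which offer no choices, be the input. Theorem 1 determines the complexity of optimal search for every $B$.

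| | Other boxes have one stage | Other boxes have up to two stages |
|---|---|---|
| $B$ is not ambiguous | index policy | index policy |
| $B$ is ambiguous | NP-complete | PSPACE-complete |

The first row is Whittle's theorem. The second row is new. It implies that any class of boxes containing the two-stage procedures is either solved by an index policy or PSPACE-complete.

*Structure of optimal policies.* Among one-stage boxes, the value function is a convex, piecewise linear function of Weitzman's value, with a bounded number of pieces (Theorem 2). This gives optimal policies of polynomial size.

*Sequential inspections.* A PSI box is ambiguous exactly when its thresholds satisfy $0<\sigma^{F/P}<\sigma^F<\sigma^P$. One such box, chosen arbitrarily and held fixed, makes PSI PSPACE-complete (Corollary 1). Unless PSPACE = MA, no efficiently evaluable rule with polynomially many bits of thresholds describes the optimal policy, however long the thresholds take to compute.

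*Bandits.* The hardness extends to discounted bandit superprocesses in which actions have different durations (Corollary 2).

### 1.2 Related Work

*The Pandora's box problem and its variants.* The closest results concern nonobligatory inspection (Doval 2018), where Beyhaghi and Kleinberg (2019) noted that the complexity could be as high as PSPACE-complete. Building on Guha et al. (2008), Fu et al. (2023) and Beyhaghi and Cai (2023) found a two-phase optimal policy, which places that problem in NP. Fu et al. also proved NP-hardness. Beyhaghi et al. (2026) study how this structure changes with several selections. These results allow many boxes of one particular form, whereas Theorem 2 allows one box of any form.

The reductions of Fu et al. and of Aouad et al. design the boxes with choices to suit the instance being encoded. Ours must work with a given box, and we know of no earlier classification of all boxes. Our NP-hardness proof does share their idea of encoding a partition in rare prizes. Olszewski and Weber (2015) and Choi (2026) study a different boundary, namely the payoff functions that support index rules.

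*Bandit superprocesses.* Whittle (1980) extended the index theorem of Gittins (1979) to arms with choices under his condition. Glazebrook (1982) examined its necessity for index optimality. Our converse applies to all efficient algorithms. For arbitrary boxes, constant-factor approximations are given by Bowers et al. (2025) and Chawla et al. (2025). Chawla et al. (2024) develop Whittle's bound for this setting and observe that an optimal policy may take locally suboptimal actions. Restless bandits are PSPACE-hard (Papadimitriou and Tsitsiklis 1999), but their arms move when they are not played.

*Value of information.* Our reduction passes through the problem of buying tests before a binary decision. Conitzer and Sandholm (2003) and Krause and Guestrin (2009) prove hardness for related problems. We need a version with independent tests and a payoff that can be written as an expected maximum. We start from stochastic satisfiability (Papadimitriou 1985) and use the familiar cost-to-probability ordering of tests (see Greiner et al. 2006).

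## 2. Problem Formulation

A *box* is a finite rooted tree of states. Each internal state has a nonempty set of actions. An action $u$ has a cost $c(u)\ge0$ and leads to a random child, and different actions lead to different children. Each leaf $s$ has a prize $v(s)\ge0$. All data are rational.

Pandora advances boxes in any order, and their transitions are independent. When she stops, she collects the best prize among the boxes at leaves, or an outside option $y\geq 0$, which is zero unless stated otherwise. She maximizes the expected prize minus costs.

A *chain* is a box with one action per internal state. An *ordinary box* is a chain of depth one. Any finite set of boxes can be *merged* into an equivalent single box: unfold their joint states into a tree, and add to each state a free action that collects the best prize revealed so far.

### 2.1 Dynamic programming formulation

Let $f_s(y)$ be the optimal value of one box in state $s$ with outside option $y$. At a leaf, $f_s(y)=\max\{y,v(s)\}$. At an internal state,
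$$f_s(y)=\max\{y,\max_u Q_u(y)\},\qquad Q_u(y)=-c(u)+\mathbb E[f_{s'}(y)].$$
The function $f_s$ is convex and piecewise linear, with slopes in $[0,1]$. The *index* of $s$ is $\sigma(s)=\min\{y\ge0:f_s(y)=y\}$. We write $f$ for the value at the root.

A *commitment* $\kappa$ selects one action in each internal state. It turns the box into a chain with value $f^\kappa\le f$.

**Definition 1.** A box satisfies *Whittle's condition* if $f^\kappa=f$ on $[0,\infty)$ for some commitment $\kappa$. Otherwise it is *ambiguous*.

Associate with box $i$ a variable $W_i\ge0$ whose distribution function is the right derivative of its value $f_i$, so that $f_i(y)=\mathbb E\max\{y,W_i\}$. For an ordinary box with prize $V_i$ and index $\sigma_i$, one may take $W_i=\min\{V_i,\sigma_i\}$. We use the following known result (Whittle 1980, Brown and Smith 2013; for the undiscounted form, see Gupta et al. 2019 and Chawla et al. 2024).

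**Fact 1.** With independent $W_i$, the optimal value is at most $\mathbb E\max\{y,W_1,\dots,W_n\}$. If all boxes are chains, equality holds, and it is attained by the index policy. That policy advances a box of largest index until no index exceeds the best available prize.

**Fact 2.** A box whose index is at most $y$ can be deleted without changing the optimal value. The index of a merged state is the largest index of its components.

For the first claim, merge the other boxes and apply Fact 1, noting that the deleted box has $W_i\le y$. The second claim follows from the first.

For a fixed box $B$ and $d\in\{1,2\}$, the problem $\mathrm{Search}_d(B)$ takes as input a list of chains of depth at most $d$ and a rational number. It asks whether the optimal value of $B$ together with the list is at least that number.

### 2.2 An illustrative example

A PSI box has a prize $V$ and a correlated type $T$. Partial opening (P) costs $c^P$ and reveals $T$. Full opening (F) costs $c^F$, with or without a prior P, and is required for selection. Following Aouad et al., let $\sigma^F$, $\sigma^P$, and $\sigma^{F/P}$ be the outside options at which F ties with stopping, P ties with stopping, and F ties with P.

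**Example 1.** Let $V$ equal 2 or 6 with equal probability, and let $T=V$, $c^F=1$, and $c^P=1/4$. On $[0,3/2]$, F is optimal and $f(y)=3$. On $[3/2,9/2]$, P is optimal and $f(y)=9/4+y/2$. The box is ambiguous.

Now add boxes with prizes in $[1,2]$ that are together worth $\Gamma\ge1$. Starting with the ambiguous box earns $3+\frac12(\Gamma-3/2)^+$. This is convex in $\Gamma$, so information about the added boxes is valuable, even though their indices are far below $9/2$.

## 3. A Classification of Boxes

**Theorem 1.** Let $B$ be any box.

(a) If $B$ satisfies Whittle's condition, an index policy is optimal, and $\mathrm{Search}_1(B)$ and $\mathrm{Search}_2(B)$ are in P.

(b) If $B$ is ambiguous, $\mathrm{Search}_1(B)$ is NP-complete.

(c) If $B$ is ambiguous, $\mathrm{Search}_2(B)$ is PSPACE-complete. Its optimal value has no fully polynomial-time approximation scheme (FPTAS) unless P = PSPACE. Its optimal policies cannot be computed by circuits of polynomial size unless MA = PSPACE.

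Here MA is the randomized analogue of NP. Part (a) follows from Fact 1, since committing to $\kappa$ leaves $W$ unchanged and so attains the upper bound. The same argument covers any number of unambiguous boxes. Parts (b) and (c) are proved in Section 4.4.

### 3.1 Optimal policies among ordinary boxes

Let $J(s,U,y)$ be the optimal value when $B$ is in state $s$, the unopened ordinary boxes form the set $U$, and $y$ is the best other prize in hand. Let $K_j=\min\{V_j,\sigma_j\}$. Weitzman's value for the ordinary boxes alone is
$$\Phi_U(y)=\mathbb E\max\{y,\max_{j\in U}K_j\}.$$

**Theorem 2.** For each state $s$ of $B$ there is a finite set $A_s\subset[0,1]$, depending only on $B$, such that for every $U$ and all $y\ge0$,
$$J(s,U,y)=\max_{a\in A_s}\{\alpha(s,U,a)+a\,\Phi_U(y)\},$$
where the intercepts $\alpha(s,U,a)\in\mathbb R\cup\{-\infty\}$ do not depend on $y$. Moreover, some optimal policy visits a number of states polynomial in the input size, with degree depending only on $B$.

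The slope $a$ acts as the policy's memory. Between two moves of $B$ it can only increase, and while it is constant the policy follows a fixed order. The proof appears in Appendix A.

### 3.2 Consequences for sequential inspections

**Corollary 1.** A PSI box with positive costs is ambiguous if and only if $0<\sigma^{F/P}<\sigma^F<\sigma^P$. If no box is ambiguous, an index policy is optimal. For every fixed ambiguous PSI box $B$, the conclusions of Theorem 1(c) hold for PSI instances consisting of $B$ and unambiguous boxes with at most four types.

The positive part removes the two-type restriction in Corollary 1 of Aouad et al. The negative part holds, for instance, with the box of Example 1.

### 3.3 Consequences for discounted bandits

An *arm* is a finite tree as above, except that action $u$ pays a reward $r(u)$, of either sign, and discounts the future by a factor $\beta(u)\in(0,1)$. Leaves pay nothing, and the player may retire at any time. Whittle's condition is defined as before, with a retirement reward $y\ge0$ as the outside option.

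**Corollary 2.** Fix any arm that violates Whittle's condition. For superprocesses consisting of this arm and arms with one action per state, deciding whether the optimal value reaches a given number is PSPACE-complete.

Both corollaries are proved in Appendix C.

## 4. Hardness for Every Ambiguous Box

We first find an outside option at which Pandora is indifferent between two ways of proceeding. We then place boxes in a narrow window around that value, so that inspecting them early serves only to break the tie. The lemmas of this section are proved in Appendix B.

### 4.1 Creating a kink

An ambiguous box need not behave like Example 1. Its best commitment may change across an interval of ties, or exactly at a stopping threshold. A few ordinary boxes remove these degeneracies.

**Lemma 1.** Let $B$ be ambiguous. Merging $B$ with suitable ordinary boxes gives a box $\widehat B$ whose value function has a kink at a rational $y^*>0$ that is not the index of any state of $\widehat B$.

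### 4.2 From a kink to a testing problem

A *testing problem* has independent finitely valued variables $T_1,\dots,T_N$, costs $c_j>0$, and a payoff $G(T)$. The player observes variables adaptively, paying their costs. She then either accepts and receives $G$, or rejects and receives zero. For a state $x$ of observations, let $g(x)=\mathbb E[G\mid x]$. The value of the state is
$$w(x)=\max\Big\{g(x)^+,\ \max_{j\text{ unobserved}}\big(-c_j+\mathbb E[w(x,T_j)]\big)\Big\}.$$
We write $w=w(\emptyset)$.

**Lemma 2.** Let $B$ be ambiguous. There are positive rationals $f^*,\varepsilon,b^*,p^*,\rho,q_0$, depending only on $B$, with the following property. Let $(T_j,V_j)$ be independent pairs with finite support and $V_j\in[0,1]$, and let
$$G=\mathbb E[\max_jV_j\mid T]-\mathbb E[\max_jV_j].$$
Suppose $w\le\rho\min_jc_j$. For any rationals $0<q\le q_0$ and $\varphi\ge2q$, one can construct in polynomial time an instance of $\mathrm{Search}_2(B)$ whose optimal value satisfies
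$$p^*b^*w-N\varphi-q\sum_jc_j\ \le\ \frac{\mathrm{OPT}-f^*}{\varepsilon q}\ \le\ p^*b^*w. \tag{1}$$
If $T_j=V_j$ for all $j$, it can be taken to be an instance of $\mathrm{Search}_1(B)$.

The construction includes a *guard* box that makes the other new boxes irrelevant with probability $1-q$. Their first stages then matter almost only as information about the tie.

### 4.3 Hard testing problems

**Lemma 3.** Fix $\rho>0$. From an instance of Partition one can compute in polynomial time a testing problem of the form in Lemma 2, with $T_j=V_j$ and $w\le\rho\min_jc_j$, and rationals $w_0<w_1$. These satisfy $w\ge w_1$ for yes-instances and $w\le w_0$ for no-instances.

In *stochastic satisfiability*, the variables $z_1,\dots,z_n$ of a 3-CNF formula are set in order. Each is either *existential*, and chosen by a player who sees the earlier values, or *random*, and set by a fair coin. The value of the formula is the largest achievable probability of satisfying it.

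**Fact 3.** It is PSPACE-hard to distinguish formulas of value 1 from formulas of value at most $1/2$.

This follows by applying the Cook–Levin reduction to the public-coin protocol of Shamir (1992); see also Condon et al. (1997).

Call $G$ *local* if it is given as a sum of polynomially many, polynomially bounded terms, each depending on at most seven tests with at most three outcomes each.

**Lemma 4.** Fix $\rho>0$. From a formula one can compute in polynomial time a testing problem and a number $\eta\in[1/\mathrm{poly},\rho]$ such that:

- $G$ is local, $\mathbb E[G]=0$, and all costs lie in $[1,\mathrm{poly}]$;
- $w=0$ if the formula has value at most $1/2$;
- $\eta/12\le w\le\eta/8$ if the formula has value 1.

The next lemma explains the strength of two-stage boxes: every local payoff is, up to scale, an expected maximum.

**Lemma 5.** For every local $G$, one can compute in polynomial time a number $\lambda\ge1/\mathrm{poly}$ and conditional distributions of $V_j$ given $T_j$, with finite support in $[0,1]$, such that
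$$\mathbb E[\max_jV_j\mid T]=\text{const}+\lambda G(T).$$

### 4.4 Proof of Theorem 1(b) and (c)

For (b), apply Lemma 2 to the problem from Lemma 3 with $\varphi=2q$. Choose $q$, with polynomially many bits, so that the two sides of (1) differ by less than $p^*b^*(w_1-w_0)$. This proves NP-hardness. For membership, the certificate lists the states visited by the policy of Theorem 2, with their actions. Its value is computed by backward induction.

For (c), depth-first evaluation of Bellman's equation uses polynomial space, since the horizon is polynomial and all values share a denominator of polynomial length.

For hardness, apply Lemma 5 to the problem from Lemma 4 and multiply the costs by $\lambda$. The testing value becomes $\lambda w$, and the hypothesis of Lemma 2 holds. Take $\varphi=2q$, with $q$ an inverse polynomial small enough that the two sides of (1) differ by at most $p^*b^*\lambda\eta/24$. Then
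$$\mathrm{OPT}\le f^*\ \text{ for no-instances},\qquad \mathrm{OPT}\ge f^*+\varepsilon q\,p^*b^*\lambda\eta/24\ \text{ for yes-instances}.$$

The gap is an inverse polynomial and the prizes are bounded by a constant, so an FPTAS would distinguish the two cases. If optimal policies had circuits of polynomial size, a prover could send one and a verifier could estimate its value by simulation. This would place PSPACE in MA. ∎

## 5. Conclusions and Future Directions

Whittle's condition separates the inspection procedures that admit an index policy from those that make exact optimization intractable. A single choice of inspection produces NP-completeness, and a second stage in the other boxes raises this to PSPACE-completeness. A complete threshold description of optimal PSI policies is therefore out of reach under standard assumptions.

The results have two limits. The hardness gap is an inverse polynomial, so it does not exclude approximation to within any fixed accuracy. Also, Corollary 2 uses very short actions and does not cover one fixed discount factor shared by all actions. A classification of individual boxes in either regime would be a natural next step.

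---

# Electronic Companion

## Appendix A. Proof of Theorem 2

At a leaf, let $A_s=\{0,1\}$. At an internal state, let $A_s$ consist of 1 and all averages $\sum_{s'}\Pr[s'\mid u]\,a_{s'}$, where $u$ is an action at $s$ and $a_{s'}\in A_{s'}$.

Call $y\mapsto\alpha+a\Phi_U(y)$ a *line* of slope $a$. By induction on $|U|$ plus the height of $s$, we write $J(s,U,\cdot)$ as a maximum of lines with slopes in $A_s$, each carrying an instruction. For each slope that occurs we keep one highest line, denoted $L_a(s,U,\cdot)$. The *label* of $(s,U,y)$ is the largest $a$ with $L_a(s,U,y)=J(s,U,y)$.

At a leaf, $J=\max\{\Phi_U(y),\Phi_U(v(s))\}$, and the instruction is to finish with Weitzman's rule. At an internal state we use three kinds of lines.

**Abandoning $B$.** The line $\Phi_U(y)$ instructs Pandora to finish with Weitzman's rule. It is at least the value of stopping.

**Advancing $B$.** For each action $u$ and each choice of slopes $a_{s'}$, take the line
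$$-c(u)+\sum_{s'}\Pr[s'\mid u]\,L_{a_{s'}}(s',U,y),$$
with instruction $u$. The maximum of these lines over the slopes is the value of taking $u$.

**Handling box $j\in U$.** Abbreviate $L_a=L_a(s,U\setminus j,\cdot)$, and put $\bar L_a=\max_{a'\ge a}L_{a'}$ and $\Delta_a=\bar L_a-L_a$. The function $\bar L_a$ is 1-Lipschitz, and $\Delta_a$ is nonnegative and nondecreasing. Define
$$P_{j,a}(y)=-c_j+\mathbb E\big[L_a(y\vee K_j)-L_a(K_j)+\bar L_a(V_j)\big].$$
This is a line of slope $a$, because $\mathbb E\,\Phi_{U\setminus j}(y\vee K_j)=\Phi_U(y)$. Its instruction is to open $j$ if $y<\sigma_j$ and to discard $j$ otherwise.

If $y<\sigma_j$, then $L_a(y\vee K_j)-L_a(K_j)=L_a(y\vee V_j)-L_a(V_j)$. Hence
$$P_{j,a}(y)=-c_j+\mathbb E[L_a(y\vee V_j)+\Delta_a(V_j)]\le-c_j+\mathbb E[\bar L_a(y\vee V_j)]. \tag{2}$$
The right side is at most the value of opening $j$. When $a$ is the label of $(s,U\setminus j,y)$, we have $\Delta_a=0$ on $[0,y]$ and $\bar L_a=J(s,U\setminus j,\cdot)$ on $[y,\infty)$. For this $a$, therefore, $P_{j,a}(y)$ equals the value of opening $j$.

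If $y\ge\sigma_j$, we use $\bar L_a(V_j)\le\bar L_a(K_j)+(V_j-\sigma_j)^+$ and $\mathbb E(V_j-\sigma_j)^+\le c_j$ to obtain
$$P_{j,a}(y)\le L_a(y)+\mathbb E[\Delta_a(K_j)]\le\bar L_a(y)\le J(s,U\setminus j,y). \tag{3}$$

Every line thus lies below $J(s,U,\cdot)$. By Fact 2, some optimal move stops, advances $B$, or opens a box with $\sigma_j>y$. So the maximum of the lines equals $J$, which completes the induction.

**The policy.** In each state, follow the instruction of the line given by the label. That line equals $J$ at the current $y$, so the instruction is optimal. If the line is $P_{j,a}$, then (2) or (3) is tight, and every successor state has label at least $a$.

Let $h$ be the depth of $B$. Along any run, the pair (state of $B$, label) changes at most $k=(h+1)\max_s|A_s|$ times. The triple $(s,U,\text{label})$ determines the next set $U$. Hence the sequence of triples is determined by the times and outcomes of these changes. With $n$ ordinary boxes, only $(n+h)^{O(k)}$ triples are reachable, up to a constant depending on $B$. The final Weitzman phase follows a fixed order, and $y$ takes polynomially many values. ∎

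## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 1

Let $y_0$ be the smallest number $y\ge0$ such that $f^\kappa=f$ on $[y,\infty)$ for some commitment $\kappa$, and let $\kappa_0$ attain it. The minimum exists because there are finitely many commitments and all satisfy $f^\kappa=f$ above the index of $B$. Since $B$ is ambiguous, $y_0>0$. Choose $\tau\in(0,y_0)$ so that no state of $B$ has its index in the interior of $I=[y_0-\tau,y_0]$.

Fix a rational $v$ that is at least every prize of $B$ and exceeds its index. Choose a finite set $R\subset(y_0,v)$ of rationals containing an interior point of each affine piece of $f$ on $[y_0,\infty)$. For each $r\in R$, add an ordinary box with cost $t(v-r)$ whose prize is $v$ with probability $t$ and zero otherwise. Its variable $W$ equals $r$ with probability $t$ and zero otherwise. Let $M$ be the maximum of these variables, and let $J_t$ be the value function of the merged box.

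By Fact 2, no merged state has its index in the interior of $I$. All kinks of $J_t$ are rational when $t$ is. It therefore suffices to show that $J_t$ is not affine on $I$ for some rational $t\in(0,1)$.

Suppose it is affine for all such $t$. Take a deterministic optimal policy at the midpoint of $I$ that stops upon finding $v$. Its payoff is affine in $y$ and lies below $J_t$, so it is optimal on all of $I$. Until it stops, every added box it opens has prize zero. Its history is thus determined by the transitions of $B$, so it follows a commitment $\kappa$ on $B$. Fact 1 gives
$$J_t(y)\le\mathbb E[f^\kappa(y\vee M)]\qquad(y\in I). \tag{4}$$

One commitment $\kappa$ recurs along a sequence $t\to0$. Since $f\le J_t$, taking the limit in (4) gives $f^\kappa=f$ on $I$.

On the other hand, committing to $\kappa_0$ shows that $J_t(y_0)\ge\mathbb E[f(y_0\vee M)]$. The variable $M$ takes each value in $R$ with positive probability, and $f^\kappa\le f$. So (4) forces $f^\kappa=f$ on $R$.

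A convex function that lies below an affine function and touches it at an interior point agrees with it on the whole interval. Hence $f^\kappa=f$ on $[y_0-\tau,\infty)$, contradicting the choice of $y_0$. ∎

### B.2 Proof of Lemma 2

Take $\widehat B$ and $y^*$ from Lemma 1. All states below belong to $\widehat B$, and $f^*=f(y^*)$.

**Constants.** Call $s$ *live* if $\sigma(s)>y^*$ and *dead* otherwise. An action $u$ at a live state is *tight* if $Q_u(y^*)=f_s(y^*)$. Choose a rational $\varepsilon\in(0,y^*/3)$ such that:

- the window $[y^*-3\varepsilon,y^*+3\varepsilon]$ contains no index;
- every $f_s$ is affine on each half of the window, with slopes $a^-(s)\le a^+(s)$;
- at live states, stopping with $y^*$ and taking a non-tight action each lose at least $3\varepsilon$ relative to $f_s(y^*)$.

Dead states have $a^\pm=1$, and live leaves have $a^\pm=0$. At a live state, $f_s(y)-y$ is convex, positive at $y^*$, and eventually zero, so $a^+(s)<1$. Let $\bar a<1$ be the largest such slope, and set $q_0=(1-\bar a)/4$.

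A tight action satisfies $Q_u\le f_s$ with equality at $y^*$. Therefore
$$\mathbb E[a^+(s')]\le a^+(s),\qquad \mathbb E[a^-(s')]\ge a^-(s). \tag{5}$$

Let $b(s)=a^+(s)-a^-(s)$, and let $S$ be the set of states reachable from the root by tight actions. Put $b^*=\max_{s\in S}b(s)$, which is positive because of the kink. Call $s\in S$ *critical* if $b(s)=b^*$. Let $b'$ be the largest value of $b$ at a noncritical state of $S$, and set $\rho=b^*-b'$. Let $p(s)$ be the largest probability of reaching a critical state from $s$ by tight actions, and let $p^*=p(\text{root})>0$.

**Construction.** Let $\mu=\mathbb E\max_jV_j$ and
$$\ell(t)=y^*+\varepsilon(t-1+q-q\mu).$$
Add the following boxes to $\widehat B$.

- A free box with sure prize $\ell(0)$, which we regard as already open.
- A *guard* with cost $\varepsilon$ and prize $\ell(1+\frac1{1-q})$ with probability $1-q$, and $\ell(0)$ otherwise. Its index is $\ell(1)$.
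- For each $j$, a *test box*. Its first stage costs $\varepsilon qb^*c_j$ and reveals $T_j$. Its second stage costs $\varepsilon\varphi$ and reveals the prize $\ell(V_j)$. If $T_j=V_j$, the second stage is omitted.

In the two-stage case, the proof also allows Pandora to skip the first stage.

Identify a testing state $x$ with the state in which the guard is closed, the corresponding first stages are done, and no second stage is done. Let $\Gamma(x)$ be the optimal value of the new boxes alone, and let $\theta=N\varphi+q\sum_jc_j$. Then
$$y^*+\varepsilon q\,(g(x)-\theta)\le\Gamma(x)\le y^*+\varepsilon q\,g(x). \tag{6}$$
For the lower bound, open the guard, and if it fails, open everything else. For the upper bound, make the test boxes free and apply Fact 1.

Let $J(s,x)$ be the optimal value of the full instance, and normalize it as
$$D(s,x)=\frac{J(s,x)-f_s(y^*)}{\varepsilon q}.$$

**Upper bound.** We show by backward induction that, for $s\in S$,
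$$D(s,x)\le a^-(s)\,g(x)+b(s)\,w(x), \tag{7}$$
$$D(s,\emptyset)\le p(s)\,b^*w. \tag{8}$$
At a dead state, $J(s,x)=\Gamma(x)$ by Fact 2. Both bounds then follow from (6) and $g(\emptyset)=0$.

Now let $s$ be live. The right sides of (7) and (8) are at least $-1$. While the guard is closed, replacing the test boxes by the outside option $\ell(1)$ can only help, and the guard can then be deleted. So, whatever the state $s$ of $\widehat B$ and the states of the test boxes, the value is at most
$$f_s(\ell(1))\le f_s(y^*)+\varepsilon q.$$
It follows that each of these first moves has normalized value at most $-1$:

- A non-tight action, or stopping with the prize of a new box, gives at most $1-3/q$.
- A second stage gives at most $1-\varphi/q$.
- Opening the guard gives at most $3-(1-\bar a)/q$. Indeed, it costs $\varepsilon$, and every new prize is at most $y^*+\varepsilon(1+3q)$.

Collecting the prize at a live leaf gives zero, which satisfies both bounds. Two kinds of moves remain.

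A tight action has normalized value $\mathbb E[D(s',x)]$. Write the right side of (7) as
$$a^+(s)\,w(x)-a^-(s)\,(w(x)-g(x)).$$
Since $w(x)\ge\max\{0,g(x)\}$, the inequalities (5) give (7) for this move.

The first stage of test box $j$ has normalized value at most
$$-b^*c_j+a^-(s)\,g(x)+b(s)\,(w(x)+c_j). \tag{9}$$
Here we used that $g$ is a martingale and that $\mathbb E[w(x,T_j)]\le w(x)+c_j$. Since $b(s)\le b^*$, this proves (7).

At a critical state, (8) follows from (7). At a noncritical state, a tight action satisfies (8) because $\mathbb E[p(s')]\le p(s)$. For a first stage, (9) at $x=\emptyset$ is at most $b'w-\rho c_j\le0$. This proves (8), which at the root is the upper bound in (1).

**Lower bound.** Take tight actions that reach a critical state with probability $p^*$. If a live leaf is reached instead, collect its prize. If a dead state is reached, turn to the new boxes. These outcomes have normalized value at least $-\theta$.

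At the first critical state $s$, run an optimal testing policy, ending in some state $x$. Then play $\widehat B$ with a policy that is optimal on the right half of the window if $g(x)\ge0$, and on the left half otherwise. Such a policy takes the outside option with probability $a^+(s)$ or $a^-(s)$, respectively. Whenever it would do so, turn to the new boxes.

By (6), the normalized payoff after testing is at least $a^-(s)g(x)+b^*g(x)^+-\theta$. Taking expectations and subtracting the testing costs gives $b^*w-\theta$. Tight actions lose nothing relative to $f_s(y^*)$, so the total is at least $p^*b^*w-\theta$. ∎

### B.3 Proof of Lemma 3

Divide the Partition numbers by their sum $\Lambda$ to obtain $s_j$ with $\sum_js_j=1$. For a small $t>0$, let $V_j$ equal $1/2$ or $1$ with probability $ts_j/2$ each, and zero otherwise. Set
$$c_j=\tfrac34ts_j-\tfrac1{16}t^2(s_j^2+11s_j).$$

Let $\mu=\mathbb E\max_jV_j\le t$. After a nonzero observation, $G$ is surely positive, so it is optimal to accept. While all observations are zero, $g\le0$. An optimal policy therefore tests an ordered set $S$ until the first nonzero value, and accepts exactly if it finds one.

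Write $\xi=\sum_{j\in S}s_j$ and $e(U)=\sum_{\{i,j\}\subseteq U}s_is_j$. All implied constants below are absolute. For any set $U$,
$$\mathbb E\max_{j\in U}V_j=\tfrac34t\sum_{j\in U}s_j-\tfrac58t^2e(U)+O(t^3).$$
Since $\mathbb E[G]=0$, the payoff before costs is
$$\prod_{j\in S}(1-ts_j)\Big(\mu-\mathbb E\max_{j\notin S}V_j\Big)=\tfrac34t\xi-t^2\Big(\tfrac34\xi^2+\tfrac58e(S)+\tfrac58\xi(1-\xi)\Big)+O(t^3).$$
In any order, the expected cost is $\sum_{j\in S}c_j-\frac34t^2e(S)+O(t^3)$. Subtracting, and using $2e(S)=\xi^2-\sum_{j\in S}s_j^2$, we obtain
$$w=\frac{t^2}{16}\max_S\xi(1-\xi)+O(t^3).$$

The maximum is $1/4$ for a yes-instance and at most $1/4-1/(4\Lambda^2)$ otherwise. Take $t$ to be a sufficiently small constant multiple of $\Lambda^{-2}$. The two cases are then separated. Also $c_j\ge t/(2\Lambda)$ and $w\le t^2$, so $w\le\rho\min_jc_j$. ∎

### B.4 Proof of Lemma 4

We may assume that each clause involves distinct variables. Let $\delta=1/(8n)$.

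**A base problem.** For each $k\in[n]$, create a *gate* of two tests $T_{k,0},T_{k,1}$, each of cost $k$. A test returns an alarm $\bot$ with probability $\delta$, and otherwise a uniform bit. The gate *rings* if both tests return $\bot$, and is *silent* otherwise.

Add a test $Z$, uniform on $\{-1,0,1\}$, with cost $c_Z=2(n+1)/\delta^2$. Let $C$ be the total cost of all tests, let $R=(C+2)/\delta^2$, and define
$$G_0=R\,\big(2\cdot\#\{\text{ringing gates}\}+Z\big).$$

Call a policy *regular* if it acts as follows. It visits the gates in order and performs one test at each, and it performs the second test only after an alarm. It stops if a gate rings. If all gates are silent, it tests $Z$ and stops. Its only freedom in testing is which test of each gate comes first.

**Claim.** For payoff $G_0$, every regular testing order is optimal. At any state reached by a regular policy, any other testing or stopping move loses at least $\delta^4$.

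*Proof.* Regard each gate, and $Z$, as a *job*, which succeeds if the gate rings or if $Z\ge0$. A job is *open* if its success is undetermined. A state is *settled* if some job is known to have succeeded or no job is open.

In a settled state, stopping earns $\mathbb E[G_0^+\mid x]$, and a further test loses its cost, which is at least 1. In an unsettled state, each of the events $G_0\ge R$ and $G_0\le-R$ has probability at least $\delta^2$. Stopping then loses at least $R\delta^2-C=2$ compared with testing everything. So the optimal value is $\mathbb E[G_0^+\mid x]$ minus the least expected cost of settling.

Give each open job a success probability $\pi$ and two ratios $r>r'$:

| Job | $\pi$ | $r$ | $r'$ |
|---|---|---|---|
| Untested gate $k$ | $\delta^2$ | $k(1+\delta)/\delta^2$ | $k/\delta$ |
| Gate $k$ after one alarm | $\delta$ | $k/\delta$ | $0$ |
| $Z$ | $2/3$ | $3c_Z/2$ | $0$ |

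In every row, the next test costs $\pi(r-r')$, and $r-r'\ge1$. In an unsettled state, let $\Psi(x)$ be the expectation of the smallest ratio $r$ among the open jobs that will succeed, taken as zero if none will. In settled states, let $\Psi=0$.

Consider testing an open job. Let $M$ be the smallest ratio among the other open jobs that will succeed, or $\infty$ if there are none. The quantity averaged in $\Psi$ changes only if the tested job will succeed. In that case it falls from $\min\{r,M\}$ to $\min\{r',M\}$. Hence
$$\text{cost}+\mathbb E[\Psi(x')]-\Psi(x)=\pi\,\mathbb E\big[(r-M)^+-(r'-M)^+\big]. \tag{10}$$
This is nonnegative, and it vanishes for a job of smallest ratio. Tests outside open jobs leave $\Psi$ unchanged and lose their cost. So $\Psi$ is the least cost of settling, and (10) is the loss from the test.

Under a regular policy, the current job has the smallest ratio, by a margin of at least 1. If a later job is tested instead, the integrand in (10) is at least 1 whenever the current gate rings. The loss is thus at least $\delta^4$. ∎

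**Encoding the formula.** To the literal "$z_k=i$", where $i\in\{0,1\}$, associate a nonnegative variable
$$F=\begin{cases}\mathbf 1[T_{k,i}=\bot]/\delta&\text{if }z_k\text{ is existential},\\ 2\,h(T_{k,0})\,h(T_{k,1})&\text{if }z_k\text{ is random},\end{cases}$$
where $h(i)=0$, $h(1-i)=1$, and $h(\bot)=1/2$.

Suppose exactly one test of gate $k$ has been performed and it returned a bit. Read an existential $z_k$ as the name, 0 or 1, of that test. Read a random $z_k$ as the returned bit. The conditional mean of $F$ is then 0 if the literal is true and 1 if it is false.

For a formula with $m$ clauses, define
$$H=1-\sum_{\text{clauses}}\ \prod_{\text{literals}}F,\qquad \bar H=1+m\delta^{-3},\qquad \eta=\min\Big\{\rho,\frac{\delta^4}{3\bar H}\Big\}.$$
Let $w'$ be the testing value for the payoff $G'=G_0+\eta H$.

Since $|H|\le\bar H$, this perturbation changes the value of each move by at most $\delta^4/3$. By the claim, optimal policies remain regular. At the end of a regular policy the sign of $G_0$ is known. The policy accepts if $G_0>0$ and rejects if $G_0<0$. The case $G_0=0$ occurs exactly when all gates are silent and $Z=0$. Therefore
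$$w'=\mathbb E[G_0^+]-\Psi(\emptyset)+\eta\,\mathbb E[H\mathbf 1_{G_0>0}]+\frac\eta3\,\omega, \tag{11}$$
where
$$\omega=\max_{\text{regular}}\ \mathbb E\big[\mathbf 1_{\text{all gates silent}}\,(\mathbb E[H\mid x])^+\big]$$
and $x$ is the state after the gates are tested. By independence, the first three terms of (11) can be computed in polynomial time.

We always have $(\mathbb E[H\mid x])^+\in[0,1]$. With probability at least $1-n\delta=7/8$, no performed test returns an alarm. On that event, $\mathbb E[H\mid x]$ is one minus the number of violated clauses, so its positive part indicates that the formula is satisfied. Conditional on that event, the returned bits are independent and uniform, and those of existential gates serve only as private randomness.

Hence $7/8\le\omega\le1$ if the formula has value 1, and $\omega\le1/2+1/8=5/8$ if it has value at most $1/2$. Let $c_0$ be the right side of (11) with $5/8$ in place of $\omega$. Then $w'-c_0$ lies in $[\eta/12,\eta/8]$ in the first case and is nonpositive in the second.

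**Centering.** Let $\nu=\mathbb E[G']$. We have $\nu\ge2Rn\delta^2-\eta\bar H\ge2$. Since $w'\ge\nu$, it follows that $c_0\ge1$.

Let $L\ge2$ be a polynomial bound on $|G'|$. Add a test $T_0\in\{0,1\}$ with cost $c_0$ and $\Pr[T_0=1]=1/L$. Multiply all other costs by $L$, and set
$$G=L\,T_0\,G'-\frac{\nu\,(1-T_0)}{1-1/L}.$$
This payoff has mean zero, and each of its terms depends on at most seven tests.

No policy earns more than $\mathbb E[G^+]\le L$ before costs. Starting with a test other than $T_0$ costs at least $L$, and so yields at most zero. Starting with $T_0$ yields $w'-c_0$. Thus $w=(w'-c_0)^+$, as required. ∎

### B.5 Proof of Lemma 5

Expand each term of $G$ into products of indicators $\mathbf 1[T_j=t]$, and write each indicator as $(1+\chi)/2$ with $\chi\in\{-1,1\}$. This gives a sum of polynomial length,
$$G=\text{const}+\sum_i\alpha_i\prod_{j\in S_i}\chi_{ij}(T_j),\qquad 1\le|S_i|\le7.$$
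The $\alpha_i$ are polynomially bounded, and we may take them positive by absorbing signs into the $\chi_{ij}$.

For each $i$ and each sign vector $e\in\{-1,1\}^{S_i}$ with product $-1$, create a *level* $l$. Set $\psi_{lj}=e_j\chi_{ij}$ for $j\in S_i$, and $\psi_{lj}=0$ otherwise. Averaging over these $2^{|S_i|-1}$ levels cancels every nonempty proper subproduct. So for any $\gamma$,
$$2^{1-|S_i|}\sum_{l\text{ created for }i}\ \prod_{j=1}^N(1+\gamma\psi_{lj})=1-\gamma^{|S_i|}\prod_{j\in S_i}\chi_{ij}. \tag{12}$$

Number the levels $1,\dots,M$. Let
$$\gamma=\frac1{4NM},\qquad\beta=\frac{1-\gamma}{1+\gamma},\qquad\lambda=\frac{\gamma^7}{2M\max_i\alpha_i}.$$
Set $r_0=0$. For a level $l$ created for $i$, set
$$r_l-r_{l-1}=\lambda\,\alpha_i\,2^{1-|S_i|}\,\gamma^{-|S_i|}\,\beta^{-N(M-l+1)}.$$
Since $\beta^{NM}\ge1-2\gamma NM=1/2$, we have $r_M\le1$.

Define $V_j$ on $\{r_0,\dots,r_M\}$ by
$$\Pr[V_j\le r_{l-1}\mid T_j]=\beta^{M-l+1}\big(1+\gamma\psi_{lj}(T_j)\big),\qquad l=1,\dots,M.$$
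Because $\beta(1+\gamma)=1-\gamma$, these numbers are nondecreasing in $l$ and less than one. Finally, by (12),
$$\mathbb E[\max_jV_j\mid T]=r_M-\sum_l(r_l-r_{l-1})\prod_j\Pr[V_j\le r_{l-1}\mid T_j]=\text{const}+\lambda G(T).$$
All the numbers involved have polynomially many bits. ∎

## Appendix C. Proofs of the Corollaries

### C.1 Proof of Corollary 1

As computed by Aouad et al., the advantage of P over F is
$$Q_P(y)-Q_F(y)=-c^P+\mathbb E\Big[\big(c^F-\mathbb E[(V-y)^+\mid T]\big)^+\Big]. \tag{13}$$
This is nondecreasing in $y$.

If $\sigma^P\le\sigma^F$, then (13) is nonpositive at $\sigma^F$, and hence below it. Committing to F is then optimal for all $y$.

If $\sigma^P>\sigma^F$, then (13) is positive at $\sigma^F$ and has a unique zero $\sigma^{F/P}<\sigma^F$. When this zero is nonpositive, committing to P is optimal for all $y\ge0$. When it is positive, F is the unique optimal move at $y=0$ and P is the unique optimal move at $y=\sigma^F$, so the box is ambiguous. This proves the first claim, and the second follows from Fact 1.

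For hardness, treat the ordinary boxes in the reduction as PSI boxes with one type, which are unambiguous. Treat the test boxes as PSI boxes. This is allowed because the proof of Lemma 2 lets Pandora skip their first stage. It remains to make the test boxes unambiguous.

Before applying Lemma 2, give each test an extra outcome, a *dud*. It occurs independently with probability $d=\lambda\eta/(96N)$ and implies $V_j=0$. A policy for either testing problem can be run in the other, by simulating duds or by resampling them. Under the natural coupling, the centered maxima differ by at most $2Nd$ in expected absolute value. So the testing value changes by at most $\lambda\eta/48$. An inverse polynomial gap remains, and the hypothesis of Lemma 2 still holds.

Lower the prize of a dud from $\ell(0)$ to zero. This changes nothing, since $\ell(0)$ is available for free. Take $\varphi=q\max\{2,\max_jc_j/d\}$, where the $c_j$ are the scaled testing costs. Then $c^P\le d\,c^F$ for every test box, so (13) is nonnegative for all $y\ge0$. The test boxes are therefore unambiguous and have at most four types. A sufficiently small inverse polynomial $q$ completes the reduction as in Section 4.4. ∎

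### C.2 Proof of Corollary 2

Membership in PSPACE follows as in Section 4.4. For hardness, choose a rational $v>\max\{0,\max_u r(u)/(1-\beta(u))\}$ and turn the arm into a box $B$ as follows. Action $u$ costs $(1-\beta(u))v-r(u)$. It leads to a leaf with prize $v$ with probability $1-\beta(u)$, and otherwise makes its original transition. The original leaves have prize zero.

For $y\le v$, the box and the arm satisfy the same Bellman equation, with or without a commitment. Both have index below $v$. Hence $B$ is ambiguous.

Build the hard instances of Theorem 1(c) for $B$, using this $v$ in Lemma 1. All their prizes are at most $v$, so Pandora may stop as soon as $B$ yields $v$. Each instance is then equivalent to a superprocess in which:

- $B$ is the original arm;
- each inspection of a chain has reward equal to minus its cost, and discount factor 1;
- collecting a prize is an action with that reward and discount factor 0.

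Replace the factors 1 and 0 by $1-\zeta$ and $\zeta$. The horizon and the rewards are polynomially bounded, so the value of every policy changes by at most $\zeta\cdot\mathrm{poly}$. For a sufficiently small inverse polynomial $\zeta$, the gap is preserved. ∎
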